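# When Point Sampling Is Optimal in Quantum Function Estimation: Minimax Exponents for Bounded Besov Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax exponents for estimating a spatially varying phase with arbitrary adaptive quantum protocols. The phase is bounded and has smoothness $q$ in $L^p$ on the $d$-dimensional torus. The error is measured in $L^r$, and $1\le p,r<\infty$. Let $N$ be the mean particle dose, let $\lambda\le1/2$ be the loss per pass, and allow $R-1$ switches between the phase gate and its inverse. The optimal error is of order $(\lambda/N)^{\gamma_{\rm S}}+(NR)^{-\gamma_{\rm H}}+N^{-\gamma_{\rm G}}$, with explicit exponents. The bounds match uniformly in $N,R,\lambda$, except at three or fewer values of $r$, where a squared logarithm remains. Without the inverse gate, adaptive point sampling attains the optimal exponent for every such class. With it, sampling can be polynomially suboptimal. For bounded images of bounded variation in $d\ge2$ and $L^2$ error, no forward protocol beats the exponent $1/(2d)$ of unentangled probes, whereas lossless protocols with the inverse reach $1/(2d-1)$.

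---

For a single phase, the limits of quantum metrology are well understood. Entanglement improves the error from the standard quantum limit (SQL) $N^{-1/2}$ to the Heisenberg limit $N^{-1}$ [1], and a loss $\lambda$ adds a term of order $(\lambda/N)^{1/2}$ [2,3]. In imaging and field mapping the unknown is a function, and the probe must also be distributed over space.

Kura and Ueda [4] studied functions of one variable with mean-square smoothness $q$ and mean-square error. They obtained the limits $N^{-q/(2q+1)}$ and $N^{-q/(q+1)}$, in agreement with results on stochastic waveforms [5] and on multiple phases [6]. Probes at definite positions attain both limits. They concluded that quantum metrology obeys a form of the Nyquist–Shannon sampling theorem.

In their setting the hardest functions fluctuate everywhere. Images are instead dominated by edges and small objects at unknown locations. Statisticians describe such functions by Besov and bounded-variation classes, for which the error exponents are different [7–9]. Estimation then contains a search problem, and a quantum probe might beat every sampling scheme.

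Earlier work points in both directions. Grover search speeds up function approximation from a digital oracle [10] and the detection of fields [11,12]. On the other hand, the speedup of search can disappear when the oracle cannot be inverted [13,14] or is noisy [15,16].

Here we find the optimal error exponents on the Besov scale, for bounded phases and finite $p$ and $r$, with loss and any number of sign reversals of the gate. Sampling has the optimal exponent throughout this scale if the gate acts only forward. In a region that includes images of bounded variation, entanglement alone does not improve the SQL exponent, but reversing the gate does.

***Setup.***— Fix $d\ge1$, $q>0$, an integer $m\ge q$, $M>0$ and $1\le p,r<\infty$. Let $\mathcal F$ be the class of real functions on the unit torus $\mathbb T^d$ with

$$|\varphi|\le1,\qquad \|\Delta_y^m\varphi\|_p\le M|y|^q\quad\text{for all }y,\tag{1}$$

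where $\Delta_y\varphi(x)=\varphi(x+y)-\varphi(x)$. For $m>q$ this is a $B^q_{p,\infty}$ constraint, and for $m=q=p=1$ it bounds the total variation. The case $d=m=1$, $p=r=2$ is that of Ref. [4], with an amplitude bound like the one imposed there for position states. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,q,m,M,p,r$.

The gate is that of Ref. [4]:

$$U_\varphi|x;+\rangle=e^{i\varphi(x)}|x;+\rangle,\qquad U_\varphi|x;-\rangle=|x;-\rangle .$$

A *pass* applies $U_\varphi$ (forward) or $U_\varphi^{-1}$ (reverse) to one particle. Afterwards a particle in the state $+$ is absorbed with probability $\lambda$, leaving a vacuum state $|\varnothing\rangle$.

A *protocol* is a finite sequence of passes with prescribed directions, starting forward. Arbitrary $\varphi$-independent operations, ancillas and feedback are allowed between passes. A final measurement yields an estimate $\tilde\varphi$. A *run* is a maximal string of consecutive passes in one direction.

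For $A\subset\mathbb T^d$, the *dose* $\nu_\varphi(A)$ is the sum over passes of the probability that the incoming particle is in $A$ with internal state $+$. The total dose is at most the number of passes. Particles in the state $-$ cost no dose, so runs of adaptively chosen length are covered by padding. We study

$$\delta(N,R,\lambda)=\inf\ \sup_{\varphi\in\mathcal F}\bigl(\mathbb E\|\tilde\varphi-\varphi\|_r^2\bigr)^{1/2}.$$

The infimum is over protocols with at most $R$ runs and $\nu_\varphi(\mathbb T^d)\le N$ on $\mathcal F$.

A *position-state (PS) protocol* is a sequence of separate experiments. Each sends a group of particles, all at one point, once through the forward gate and measures them. Each experiment may be chosen using earlier outcomes.

***Main results.***— Put $\sigma=q/d$ and $s=\sigma-1/p$. Each exponent below is the smaller of its dense value and its sparse value. We call it *critical* when the two coincide, which happens for at most one $r$.

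| | dense | sparse, $s\ge0$ | sparse, $s\le0$ |
|---|---|---|---|
| $\gamma_{\rm S}$ | $\dfrac{\sigma}{2\sigma+1}$ | $\dfrac{s+1/r}{2s+1}$ | $\dfrac{\sigma p}{r}$ |
| $\gamma_{\rm H}$ | $\dfrac{\sigma}{\sigma+1}$ | $\dfrac{s+1/r}{s+1}$ | $\dfrac{\sigma p}{r}$ |
| $\gamma_{\rm G}$ | $\dfrac{\sigma}{\sigma+1}$ | $\dfrac{s+1/r}{s+1/2}$ | $\dfrac{2\sigma p}{r(2-\sigma p)}$ |

**Theorem 1.** *Let $N\ge2$, $R\ge1$ and $0\le\lambda\le1/2$. If no exponent is critical, then*

$$\delta(N,R,\lambda)\asymp (N/\lambda)^{-\gamma_{\rm S}}+(NR)^{-\gamma_{\rm H}}+N^{-\gamma_{\rm G}},\tag{2}$$

*where the first term is absent for $\lambda=0$. The lower bound holds in the critical cases too. In the upper bound, a term $n^{-\gamma}$ with critical $\gamma$ is multiplied by $\log^2n$. The upper bound needs at most $N$ passes.*

**Theorem 2 (sampling theorem).** *For $R=1$,*

$$\delta(N,1,\lambda)\asymp (N/\lambda)^{-\gamma_{\rm S}}+N^{-\gamma_{\rm H}},\tag{3}$$

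*with the same logarithmic proviso for critical $\gamma_{\rm S}$ or $\gamma_{\rm H}$. The upper bound is attained by a PS protocol with at most $N$ particles.*

**Corollary 3.** *Suppose that $N$ unentangled particles each pass once through the lossless forward gate, in states chosen from the earlier classical outcomes. The optimal error is of order $N^{-\gamma_{\rm S}}$, up to $\log^2N$ if $\gamma_{\rm S}$ is critical. If $\sigma p\le1$ and $r>(2\sigma+1)p$, no forward protocol improves on it by more than a constant factor.*

For $p=r=2$ and $d=1$ we recover the exponents of Ref. [4], now for all adaptive protocols. Two other cases show the new behavior.

For images of bounded variation with $d\ge2$ and $r=2$, Eq. (2) becomes

$$\delta\asymp\bigl[N\min(R,1/\lambda)\bigr]^{-1/(2d)}+N^{-1/(2d-1)} .$$

This holds up to constants for $d\ge3$ and up to logarithms for $d=2$. To that accuracy, lowering the loss helps only if the gate can be reversed.

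For the basic class of Ref. [4] ($d=q=m=1$, $p=2$) with $r>4$ and no loss, the forward exponent is $(r+2)/(3r)$. With enough reversals it is $1/2$.

These gains are unavailable to sampling. At a definite point, $U_\varphi^{-1}$ equals $U_\varphi$ conjugated by a flip of the internal state, up to a global phase. A lossless PS protocol with $N$ passes therefore gains nothing from reverse passes.

***Origin of the exponents.***— Divide the torus into $K$ cells, and place bumps of height $h$ in a fraction $t$ of them. Missing the bumps costs an error of order $ht^{1/r}$. The class allows them, up to constants, when

$$0<h\le1,\qquad 1/K\le t\le1,\qquad ht^{1/p}\le K^{-\sigma}.\tag{4}$$

The proofs show that the dose needed to recover them is of order

$$\mathcal N(K,t,h)=\frac Kh\max\Bigl\{\frac\lambda h,\ \frac1R,\ \sqrt t\Bigr\}.$$

The condition $\mathcal N\ge N$ means that

$$Kt^\kappa h^{-a}\ge n\tag{5}$$

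for at least one of the triples $(a,\kappa,n)=(2,0,N/\lambda)$, $(1,0,NR)$, $(1,\tfrac12,N)$. These correspond to $\gamma=\gamma_{\rm S},\gamma_{\rm H},\gamma_{\rm G}$. The first triple is omitted if $\lambda=0$.

**Lemma 4.** *Fix one triple. For real $K\ge1$, let $e(K)$ be the maximum of $ht^{1/r}$ subject to (4) and (5). Then $\max_Ke(K)=n^{-\gamma}$. If $r\ge p$ and $K_j=m^d2^{jd}$, then*

$$\Bigl(\sum_{j\ge0}e(K_j)^{1/2}\Bigr)^2\lesssim n^{-\gamma},$$

*with an extra factor $\log^2n$ when $\gamma$ is critical.*

This is a linear program, solved in Sec. I of the Supplemental Material.

***Estimation methods.***— We may assume $r\ge p$. Otherwise, replacing $p$ by $r$ enlarges $\mathcal F$, and all three exponents remain dense and noncritical.

As in Ref. [10], we expand $\varphi$ in differences of interpolants on finer and finer grids. The coefficients at each scale are handled by the following lemma. Section IV combines the scales.

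**Lemma 5.** *Let each of $c_1,\dots,c_K$ be a linear combination of $O(1)$ point values of $\varphi$, with known $O(1)$ coefficients. Let $0<h\le1$ and $1/K\le t\le1$, and suppose that*

$$\sum_k\min(1,|c_k|/h)^p\le tK.\tag{6}$$

*There is a procedure with at most $R$ runs and an expected number $O(\mathcal N(K,t,h))$ of passes such that*

$$\mathbb E\sum_k|\tilde c_k-c_k|^r\lesssim tKh^r.\tag{7}$$

*For $R=1$ it uses only PS experiments.*

The procedure draws up a list $\mathcal L$ of candidate indices and then screens the list with position states. We use two consequences of (6): at most $tK$ indices have $|c_k|>h$, and $\sum_k\min(|c_k|,h)^r\le tKh^r$.

***Position-state method.***— By Sec. II, PS experiments give an estimate $Y$ of any $c_k$ with

$$\mathbb E|Y-c_k|^r\le(h/30)^r$$

at an expected cost of $O(h^{-1}\max(1,\lambda/h))$ passes. Call $Y$ large if $|Y|>2h$, and small otherwise.

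For each $k\in\mathcal L$, draw independent estimates and discard $k$ as soon as the small ones outnumber the large ones. If $k$ survives $J=1+\lceil\log_2(1/t)\rceil$ draws, let $\tilde c_k$ be a fresh estimate. Set $\tilde c_k=0$ for all other indices. This is a form of sequential thresholding [17].

The listed indices fall into three cases.

- If $|c_k|\le h$, a draw is large with probability at most $1/30$. The index survives $l$ draws with probability at most $2^l30^{-l/2}\le2^{-l}$. It takes $O(1)$ draws on average and contributes at most $|c_k|^r+th^r$ to (7).
- If $h<|c_k|<3h$, it contributes $O(h^r)$.
- If $|c_k|\ge3h$, a draw is small with probability $\epsilon\le(h/(10|c_k|))^r$. By the gambler's-ruin formula, the index is discarded with probability at most $\epsilon/(1-\epsilon)$. It also contributes $O(h^r)$.

Thus (7) holds provided that

$$\Pr(k\notin\mathcal L)\lesssim(h/|c_k|)^r\qquad\text{whenever }|c_k|\ge3h.\tag{8}$$

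The expected number of draws is $O(\mathbb E|\mathcal L|+tKJ)=O(\mathbb E|\mathcal L|+K\sqrt t)$.

If $\min(h/\lambda,R,t^{-1/2})<3$, take all $K$ indices as the list. The cost is then $O(\mathcal N)$. This proves Lemma 5 in that case, which includes $R=1$.

***Amplified-search method.***— Otherwise, let $T$ be the largest power of $3$ not exceeding $\min(h/\lambda,R,t^{-1/2})$. Then $\mathcal N\asymp K/(Th)$.

In Sec. III we use superpositions of positions to produce a list that satisfies (8) and $\mathbb E|\mathcal L|\lesssim K/T^2$. This takes $O(K/(Th))$ passes in $T$ runs, the last of them forward. Screening extends that last run and costs

$$O\bigl(h^{-1}(K/T^2+K\sqrt t)\bigr)=O(K/(Th)).$$

This completes the proof of Lemma 5.

***Optimality of the SQL.***— All three lower bounds use one family of functions, in the manner of Assouad's lemma [18]. Fix a triple $(a,\kappa,n)$ and a maximizer $(K_*,t_*,h_*)$ from Lemma 4. For a small constant $c_0>0$, put

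$$K=\lceil K_*^{1/d}\rceil^d,\qquad S=\lfloor1/t_*\rfloor,\qquad G=\lfloor K/S\rfloor,\qquad h=c_0h_* .$$

Divide the torus into $K$ equal cubes and form $G$ disjoint groups of $S$ cubes, so that $GS\ge K/2$. In cube $k$ place a rescaled copy $g_k$ of a fixed nonzero smooth bump, supported in the interior, with $0\le g_k\le1$. Let

$$\varphi=\sum_{i=1}^G\varepsilon_i\theta_i\,g_{k_i}.$$

Here $\varepsilon_i\in\{0,1\}$, $\theta_i\in[h/2,h]$ and the cube $k_i$ in group $i$ are all independent and uniform. Every realization satisfies

$$\|\Delta_y^m\varphi\|_p\lesssim hS^{-1/p}\min\{1,(K^{1/d}|y|)^m\}\le hS^{-1/p}K^\sigma|y|^q\lesssim c_0|y|^q .$$

Hence $\varphi\in\mathcal F$ for small $c_0$.

Fix $i$ and every variable except $\varepsilon_i$. Let $D$ be the trace distance between the two final states. Let $u$ and $u'$ be the doses in cube $k_i$ for $\varepsilon_i=0$ and $\varepsilon_i=1$. A bar denotes the average over $i$ and the fixed variables.

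Each value of $\varepsilon_i$ has probability $1/2$, and $\varphi$ does not depend on $k_i$ when $\varepsilon_i=0$. Since the total dose is at most $N$,

$$\bar u\le\frac{2N}{GS}\le\frac{4N}K,\qquad \overline{u'}\le\frac{2N}G\le\frac{4NS}K.\tag{9}$$

It suffices to prove

$$\overline{D^2}\lesssim nh^aS^\kappa/K.\tag{10}$$

Indeed, the right side is $O(c_0)$ by (5), so $\bar D\le1/2$ for small $c_0$. On group $i$ the two hypotheses are at $L^r$ distance at least $2\varrho$, where $\varrho=h\|g_k\|_r/4$. The error on that group is therefore at least $\varrho$ with probability at least $(1-D)/2$. If $W$ counts the groups where this happens, then $\mathbb EW\ge G/4$ and

$$\mathbb E\|\tilde\varphi-\varphi\|_r\ge\varrho\,\mathbb EW^{1/r}\ge\varrho\, G^{1/r}\frac{\mathbb EW}G\gtrsim h_*t_*^{1/r}=n^{-\gamma}.$$

For the first triple we need a bound that involves only the dose *without* the bump. We combine the freedom of purification used in Ref. [3] with the subnormalized-branch argument of Regev and Schiff [15].

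**Lemma 6.** *Let $\lambda>0$ and $\eta=1-\lambda$. In any protocol, the final states for $\varphi$ and $\varphi+g$ have a trace distance $D$ with*

$$D^2\le\frac{4\eta}\lambda\int g^2\,d\nu_\varphi .$$

*Proof.* Purify the protocol, representing each absorption by

$$|x;+\rangle\mapsto\sqrt\eta\,|x;+\rangle|0\rangle_E+\sqrt\lambda\,|\varnothing\rangle|x\rangle_E$$

with a fresh environment $E$. Let $\psi$ be the state for $\varphi$. Put $z(x)=(1-\eta e^{\pm ig(x)})/\lambda$, where the sign is the direction of the pass. Then $|z|\ge1$.

Define $\psi'$ by evolving with $\varphi+g$ and multiplying each newly created $|x\rangle_E$ by $z/|z|^2$. Thus $\psi'$ is the true state for $\varphi+g$ with a contraction applied to the environments.

Let $v,v'$ be the components of $\psi,\psi'$ at $(x;+)$ before a pass. Their contribution to $\|\psi'-\psi\|^2$ changes by

$$\begin{aligned}&\eta\|e^{\pm ig}v'-v\|^2+\lambda\bigl\|z|z|^{-2}v'-v\bigr\|^2-\|v'-v\|^2\\&\qquad=\lambda(|z|^2-1)\|v\|^2-\lambda(1-|z|^{-2})\|v'-z^*v\|^2 .\end{aligned}$$

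We have $\lambda(|z|^2-1)=2\eta(1-\cos g)/\lambda\le\eta g^2/\lambda$. All other operations preserve the distance, so at the end

$$\|\psi'-\psi\|^2\le\frac\eta\lambda\int g^2d\nu_\varphi .$$

For any measurement effect $\Pi$, its probability under $\varphi+g$ is at least

$$\langle\psi'|\Pi|\psi'\rangle\ge\langle\psi|\Pi|\psi\rangle-2\|\psi'-\psi\|.$$

Hence $D\le2\|\psi'-\psi\|$. ∎

Lemma 6 gives $D^2\le4h^2u/\lambda$. With (9), this proves (10) for the first triple, so $\delta\gtrsim(N/\lambda)^{-\gamma_{\rm S}}$.

***Optimality of the Heisenberg limit.***— Absorption is a $\varphi$-independent operation, so we now treat it as part of a lossless protocol. The second bound follows from a sum rule. Its forward case is an equality form of the kernel bound of Allen *et al.* [14], which we derive from analyticity.

**Lemma 7.** *Let $g\ge0$ be bounded, and let $\psi(\theta)$ be the purified final state for $\varphi+\theta g$. With at most $R$ runs,*

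$$\int_{-\infty}^\infty\frac{\|\psi(\theta)-\psi(0)\|^2}{2\pi\theta^2}\,d\theta\le R\int g\,d\nu_\varphi ,$$

*with equality for $R=1$.*

*Proof.* Consider one forward run. Each pass is $e^{i\theta H}U_\varphi$ with $H=g(x)|+\rangle\langle+|\ge0$. Hence $f(\theta)=\langle\psi(0)|\psi(\theta)\rangle$ is entire, and $|f|\le1$ in the upper half-plane. Also $f(0)=1$ and $f'(0)=i\int g\,d\nu_\varphi$. For $y>0$, Poisson's formula gives

$$\frac{\operatorname{Re}[1-f(iy)]}y=\int\frac{\operatorname{Re}[1-f(\theta)]}{\pi(\theta^2+y^2)}\,d\theta .$$

On the real axis, $2\operatorname{Re}[1-f]=\|\psi(\theta)-\psi(0)\|^2$. Letting $y\downarrow0$ proves the equality by monotone convergence. A reverse run is treated by $\theta\mapsto-\theta$.

In general, let $V_l(\theta)$ be the unitary of run $l$, and let $\psi_l$ be its input at $\theta=0$. Telescoping and the Cauchy–Schwarz inequality give

$$\|\psi(\theta)-\psi(0)\|^2\le R\sum_l\|[V_l(\theta)-V_l(0)]\psi_l\|^2 .$$

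Apply the equality to each term and add the doses. ∎

Since $u$ does not depend on $\theta_i$, Lemma 7 gives

$$\frac2h\int_{h/2}^hD^2\,d\theta_i\le4\pi hRu .$$

With (9), this proves (10) for the second triple, so $\delta\gtrsim(NR)^{-\gamma_{\rm H}}$.

The third bound is an adversary argument [19]. Let $u_\tau,u'_\tau$ be the contributions of pass $\tau$ to $u,u'$. That pass changes the inner product of the two purified states by at most $h\sqrt{u_\tau u'_\tau}$. Summing over passes gives $D^2\le2h\sqrt{uu'}$. By (9),

$$\overline{D^2}\le8hN\sqrt S/K .$$

This is (10) for the third triple, so $\delta\gtrsim N^{-\gamma_{\rm G}}$. The lower bounds in Theorems 1 and 2 follow.

***Comparison with earlier bounds.***— The exponent $\gamma_{\rm S}$ is familiar from classical nonparametric estimation [7–9]. Theorem 1 shows that it binds all quantum protocols at fixed nonzero loss. The dense value of $\gamma_{\rm H}$ is that of Refs. [4,5] when $d=1$.

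Heinrich [10] found, up to logarithms, the quantum query complexity of Sobolev approximation for $\sigma p>1$. His oracle returns function values digitally, so precision has no cost and the exponents differ from ours.

Allen *et al.* [14] showed that forward-only detection of random phases of size $h$, on a few of $K$ sites, takes time of order at least $K/h$. This is the mechanism behind the second term of Eq. (2) at $R=1$. Zhang *et al.* [12] obtained the Grover speedup for one field region of known strength. They list noise, unknown strength and multiple regions as open extensions.

To our knowledge, the sparse values of $\gamma_{\rm H}$ and $\gamma_{\rm G}$ as quantum estimation limits, the uniform law (2), and the optimality of sampling across these classes are new.

***Conclusion and outlook.***— For bounded Besov classes with finite $p$ and $r$, the sampling principle of Kura and Ueda holds at the level of exponents whenever the gate acts only forward. In the lossless case with unrestricted reversals, it fails exactly when $\gamma_{\rm G}>\gamma_{\rm H}$. The distinction is physical: an optical path delay has a fixed sign, whereas a spin in a magnetic field can acquire either sign of the phase.

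We have not determined the logarithmic factors in the critical cases, the prefactors, or the case $r=\infty$. Our protocols also assume ideal operations between passes.

---

# Supplemental Material

## I. Evaluation of the exponents

We prove Lemma 4. Write $K=n^\alpha$, $t=n^{-\beta}$ and $h=n^{-\omega}$. We must minimize $\omega+\beta/r$ subject to

$$0\le\beta\le\alpha,\qquad\omega\ge0,\qquad\omega+\beta/p\ge\sigma\alpha,\qquad a\omega+\alpha-\kappa\beta\ge1 .$$

The minimum is attained and is positive.

The last two constraints are tight at every minimizer. If the last were slack, we could scale all variables down and lower the objective. If the one before it were slack, we could increase $\alpha$ and make the last one slack.

With $\alpha=(\omega+\beta/p)/\sigma$, the remaining inequalities are $\beta\ge0$ and $\omega\ge\max(s,0)\beta$. The minimizers therefore lie on a segment. One endpoint is

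$$(\alpha,\beta,\omega)=\frac{(1,0,\sigma)}{a\sigma+1}.$$

The other is

$$\frac{(1,1,s)}{as+1-\kappa}\quad(s\ge0),\qquad\frac{(1,\sigma p,0)}{1-\kappa\sigma p}\quad(s\le0).$$

The objective at these endpoints equals the dense and sparse entries of the table. This proves the first claim.

Next, $e(n^\alpha)=n^{-\Phi(\alpha)}$, where $\Phi$ is convex, piecewise linear and independent of $n$. In the noncritical case it has a unique minimizer $\alpha_*$, so $\Phi(\alpha)\ge\gamma+c|\alpha-\alpha_*|$ for some $c>0$. With $K_*=n^{\alpha_*}$,

$$e(K)\le n^{-\gamma}\min(K/K_*,K_*/K)^c ,$$

and the sum over $j$ is geometric.

In the critical case, $r\ge p$ and (4) give $e(K)\le\min(n^{-\gamma},K^{-\sigma p/r})$. Hence $\sum_je(K_j)^{1/2}\lesssim n^{-\gamma/2}\log n$. ∎

## II. Phase estimation at one point

In all our constructions we also absorb the state $-$ with probability $\lambda$ after each pass, and then check for vacuum. A pass is then ideal with probability $1-\lambda$, independently of the state, and any failure is detected. A circuit with $O(1/\lambda)$ passes runs ideally with probability bounded below by a constant.

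Let $\bar r=\max(r,2)$, and fix an integer $\mu$ with $2\mu>\bar r+1$. For an integer $L\ge2$, define $a_l$ by

$$\sum_la_lz^l=(1+z+\dots+z^{L-1})^\mu .$$

Prepare $\mu(L-1)$ particles at $x$ in a state proportional to $\sum_la_l|l\rangle$. Here $|l\rangle$ has its first $l$ particles in the state $+$ and the rest in the state $-$.

Pass each particle once and perform the canonical phase measurement, with outcome $\Theta$. The circular error $\epsilon\in[-\pi,\pi]$ has density proportional to the Jackson kernel $[\sin(L\epsilon/2)/\sin(\epsilon/2)]^{2\mu}$. This density is $O(L\min(1,|L\epsilon|^{-2\mu}))$, so $\mathbb E|\epsilon|^{\bar r}\lesssim L^{-\bar r}$.

The number $\chi=\mathbb E\cos\epsilon=\sum a_la_{l+1}/\sum a_l^2$ is positive and equals $1-O(L^{-2})$. Hence $Z=e^{i\Theta}/\chi$ is unbiased for $e^{i\varphi(x)}$, and

$$\mathbb E|Z-e^{i\varphi(x)}|^{\bar r}\lesssim L^{-\bar r}.$$

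Given $0<h\le1$, take $L=\lceil2/\max(h,\lambda)\rceil$. Repeat the experiment until $\lceil(hL)^{-2}\rceil$ trials have had no absorption, and let $\bar Z$ be their average. The Marcinkiewicz–Zygmund inequality gives $\mathbb E|\bar Z-e^{i\varphi(x)}|^{\bar r}\lesssim h^{\bar r}$.

Since $|\varphi(x)|\le1$, the principal argument satisfies $|\arg\bar Z-\varphi(x)|\lesssim|\bar Z-e^{i\varphi(x)}|$. The expected cost is $O(h^{-1}\max(1,\lambda/h))$ passes. Decreasing $h$ by a constant factor and combining $O(1)$ points gives the estimate $Y$ used in the main text.

We need two special cases.

- With ideal passes, $Y$ requires a fixed number $O(1/h)$ of forward passes.
- For $\lambda=1/2$ we may instead take $L=2$ and $\mu=1$, because $Z$ is then bounded. This uses only unentangled particles, $O(h^{-2})$ of them on average.

## III. Amplified search with few reversals

We construct the list used in Lemma 5. Write $T=3^\ell$, and recall that $T^2t\le1$, $T\le R$ and $T\lambda\le h$. We adapt the recursion of Høyer, Mosca and de Wolf [20], tracking the individual output probabilities and the number of runs.

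**Tests.** Consider each height $h_b=2^bh$, $b\ge0$, for which $3h_b$ does not exceed the a priori $O(1)$ bound on the $|c_k|$. Call $k$ *light* if $|c_k|\le h_b$, and *heavy* if $|c_k|\ge3h_b$. At most $tK$ indices are not light.

Assume for now that passes are ideal. Test $i$ takes $O(i+b+1)$ estimates of accuracy $h_b/30$ and accepts if most exceed $2h_b$ in modulus. We choose the constant so that it accepts a light index, or rejects a heavy one, with probability at most

$$\epsilon_i=2^{-b}100^{-i-1}.$$

We run the test unitarily in fresh workspace, controlled by an index register $|k\rangle$. It uses $O((i+b+1)/h_b)$ forward passes.

**Recursion.** Let $A_0$ prepare the uniform superposition of indices and apply test $0$. A component is *flagged* if all tests so far have accepted. The circuit $A_{i+1}$ applies, in order:

1. $A_i$;
2. a sign flip on the flagged subspace;
3. $A_i^{-1}$;
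4. a sign flip on the initial state;
5. $A_i$;
6. test $i+1$.

Let $P_{i,k}$ be the probability that $A_i$ outputs the flagged index $k$, and let $P_i=\sum_kP_{i,k}$. One amplification step multiplies the flagged component by $\pm(3-4P_i)$ [21]. If test $i$ accepts $k$ with probability $\pi_{i,k}$, then

$$P_{0,k}=\pi_{0,k}/K,\qquad P_{i+1,k}=(3-4P_i)^2\,\pi_{i+1,k}\,P_{i,k}.$$

It follows that $P_{i,k}\le9^i\pi_{i,k}/K$ and $P_i\le9^i(t+\epsilon_i)$. Therefore $\sum_{i<\ell}P_i\le\frac18+\frac1{91}$. For heavy $k$,

$$P_{\ell,k}\ge\frac{9^\ell}K\Bigl(1-\frac83\sum_{i<\ell}P_i\Bigr)\Bigl(1-\sum_i\epsilon_i\Bigr)\ge\frac{T^2}{2K}.$$

The total probability of a flagged light index is at most $9^\ell\epsilon_\ell\le2^{-b}$.

**Passes, runs and loss.** The pass counts obey $C_{i+1}=3C_i+O((i+b+1)/h_b)$, so $C_\ell\lesssim T(b+1)/h_b$. By induction, $A_i$ has $3^i$ runs, and it begins and ends forward.

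Since $\lambda C_\ell\lesssim\lambda T/h\le1$, a trial has no absorption with probability bounded below. We discard all other trials. Each heavy index is thus still output with probability at least $cT^2/K$.

**The list.** For each $b$, perform $\lceil C(b+1)K/T^2\rceil$ independent trials, and put all flagged outputs in $\mathcal L$. Rounding is harmless because $K/T^2\ge tK\ge1$.

Suppose $|c_k|\ge3h$, and take the largest $b$ for which $k$ is heavy. For large $C$,

$$\Pr(k\notin\mathcal L)\le e^{-cC(b+1)}\le2^{-r(b+1)}\le(3h/|c_k|)^r ,$$

which is (8). The expected size of the list satisfies

$$\mathbb E|\mathcal L|\lesssim tK+\sum_b(b+1)2^{-b}K/T^2\lesssim K/T^2 .$$

The total number of passes is $O\bigl(\sum_b(b+1)^22^{-b}K/(Th)\bigr)=O(K/(Th))$.

Finally, we execute the trials *in lockstep*: all first runs, then all second runs, and so on. The total number of runs is $T$.

## IV. Reconstruction of the function

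### A. Interpolation at random nodes

Functions in $\mathcal F$ need not be continuous, so we randomize the grid, as in Refs. [4,22]. Draw $\xi$ uniformly from $[0,1)^d$. The $K_j=m^d2^{jd}$ nodes of level $j$ are

$$x_{jk}=\frac{k+\xi}{m2^j},\qquad k\in\{0,\dots,m2^j-1\}^d .$$

For every $f\in L^p$,

$$\mathbb E\,K_j^{-1}\sum_k|f(x_{jk})|^p=\|f\|_p^p.\tag{S1}$$

On each dyadic cube of side $2^{-j}$, let $I_j$ be tensor Lagrange interpolation at its $m^d$ nodes. Set $I_{-1}=0$. The basis functions $B_{jk}$ are bounded uniformly in $j$ and $\xi$, and each is supported on one cube. Hence

$$\Bigl\|\sum_kv_kB_{jk}\Bigr\|_r^r\lesssim K_j^{-1}\sum_k|v_k|^r.\tag{S2}$$

Since $I_jI_{j-1}=I_{j-1}$,

$$I_j\varphi-I_{j-1}\varphi=\sum_kc_{jk}B_{jk},\qquad c_{jk}=(\varphi-I_{j-1}\varphi)(x_{jk}).$$

These coefficients have the form required by Lemma 5.

We use Whitney's theorem in the following form [23]. There is a function $Q_j$, polynomial of degree less than $m$ on each dyadic cube of side $2^{-j}$, with

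$$\|\varphi-Q_j\|_p\lesssim\sup_{|y|\le\sqrt d\,2^{-j}}\|\Delta_y^m\varphi\|_p\lesssim K_j^{-\sigma}.$$

For $j\ge1$, subtracting $Q_{j-1}$ from $\varphi$ does not change $c_{jk}$. Each node enters $O(1)$ coefficients of level $j$, so (S1) gives

$$\mathbb E\,K_j^{-1}\sum_k|c_{jk}|^p\lesssim K_j^{-\sigma p}.\tag{S3}$$

For $j=0$ this follows from $|\varphi|\le1$.

In the same way, $\mathbb E\|\varphi-I_j\varphi\|_p^p\lesssim K_j^{-\sigma p}$. The functions $\varphi-I_j\varphi$ are uniformly bounded, so $I_j\varphi\to\varphi$ in $L^r$ almost surely.

### B. Allocation of particles

Let $e_j$ be the maximum of $ht^{1/r}$ subject to (4) at $K=K_j$ and to $\mathcal N(K_j,t,h)\ge N$. It is the largest of the quantities $e(K_j)$ in Lemma 4.

Let $\mathcal E(N)$ denote the claimed upper bound, including any logarithms. Lemma 4 gives

$$\Bigl(\sum_j\sqrt{e_j}\Bigr)^2\lesssim\mathcal E(N).$$

For $R=1$ the third triple can be omitted, since $\sqrt t\le1$. In that case we may take $\mathcal E$ from Theorem 2.

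Put $w_j=e_j^{-1/2}\sum_i\sqrt{e_i}$, so that $\sum_j1/w_j=1$. For a large constant $C$, put

$$H_j=Cw_jK_j^{-\sigma},\qquad n_j=\frac N{Cw_j}.$$

By (S3) and Markov's inequality, with probability at least $0.9$ we have $K_j^{-1}\sum_k|c_{jk}|^p\le H_j^p$ for all $j$. We condition on such a value of $\xi$.

At level $j$, let

$$h_0=\min(1,H_jK_j^{1/p}),\qquad t(h)=\min\{1,(H_j/h)^p\}.$$

For $h\le h_0$, condition (6) holds and $t(h)\ge1/K_j$. The cost $\mathcal N(K_j,t(h),h)$ is continuous in $h$ and diverges as $h\to0$. There are two cases.

- If the cost at $h_0$ is at least $n_j$, set $h=h_0$ and estimate all coefficients by zero. Since $|c_{jk}|\lesssim h_0$, condition (6) implies (7).
- Otherwise choose $h<h_0$ with cost exactly $n_j$, and apply Lemma 5.

The cost is always at least $\sqrt{K_j}$, so only finitely many levels use particles.

In both cases the pair $(h/(Cw_j),t(h))$ satisfies the constraints that define $e_j$. By (7) and (S2), the expected $L^r$ error at level $j$ is $O(Cw_je_j)$. Summing over levels gives an expected error $O(\mathcal E(N))$ and an expected number $O(N/C)$ of passes.

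Run all levels in lockstep. The searches have fixed length, and we stop the screening when $N$ passes have been used in total. For large $C$, two more applications of Markov's inequality give

$$\Pr\bigl(\|\tilde\varphi-\varphi\|_r\le C_1\mathcal E(N)\bigr)\ge4/5\qquad\text{for all }\varphi\in\mathcal F.\tag{S4}$$

This protocol has at most $N$ passes and $R$ runs.

### C. Mean-square error

We convert (S4) into a moment bound by repeating cheaper estimates more often, as in Ref. [24], and selecting among them by Lepskii's rule [25]. All exponents are below $1$. Hence $\mathcal E(N)\gtrsim1/N$, and $\mathcal E(N')\le(N/N')\mathcal E(N)$ for $2\le N'\le N$.

Let $N_l=\lfloor cN4^{-l}\rfloor$ for $l\ge0$. While $N_l\ge2$, run $O(l+1)$ independent copies of the protocol with budget $N_l$. Choose an output $f_l$ that lies within $2C_1\mathcal E(N_l)$ of more than half of the outputs, or any output if there is none. By Hoeffding's inequality, with suitable constants,

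$$\|f_l-\varphi\|_r\le\rho_l:=C_24^l\mathcal E(N)$$

except with probability $32^{-l-1}$.

At the first $l$ with $N_l<2$, set $f_l=0$ and stop. For large $C_2$ this last estimate always satisfies its bound. For small $c$, all copies together use at most $N$ passes, and in lockstep they use at most $R$ runs.

Output $f_l$ for the smallest $l$ such that $\|f_l-f_{l'}\|_r\le2\rho_{l'}$ for all $l'>l$. If every $f_{l'}$ with $l'\ge l_0$ satisfies its bound, the output has error at most $3\rho_{l_0}$. Therefore

$$\mathbb E\|\tilde\varphi-\varphi\|_r^2\lesssim\sum_l32^{-l}\rho_l^2\lesssim\mathcal E(N)^2 .$$

Clipping the output to $[-1,1]$ does not increase the error.

### D. Normalizable probes

The protocol uses finitely many nodes. They are almost surely distinct, and each has a bounded probability density. Replace the position state at each node $x$ by the normalized indicator of a small cube around $x$. One pass then differs from the ideal pass by at most the largest root-mean-square value of $\varphi(x+y)-\varphi(x)$ over these cubes.

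By Whitney's theorem and boundedness, $\mathcal F$ is precompact in $L^2$. Translation is therefore continuous in $L^2$, uniformly on $\mathcal F$. The difference above thus tends to zero in probability as the cubes shrink, uniformly in $\varphi$.

There are at most $N$ passes and the error is bounded, so sufficiently narrow packets change the risk by an arbitrarily small amount. This completes the proofs of Theorems 1 and 2. ∎

## V. Unentangled probes

We prove Corollary 3. For the upper bound, impose the loss $\lambda=1/2$ artificially and use the PS protocol with the single-particle estimator of Sec. II. For $\lambda=1/2$ and $R=1$ we have $\mathcal N\le K/h^2$. Hence $e_j$ is bounded by the quantity $e(K_j)$ for $(a,\kappa,n)=(2,0,N)$. The error is therefore $O(N^{-\gamma_{\rm S}})$, with a factor $\log^2N$ only if $\gamma_{\rm S}$ is critical.

For the lower bound, simulate the given protocol at $\lambda=1/2$. Equalize the loss as in Sec. II, and prepare and send each absorbed particle again. This is possible because its state is determined by the classical record. The mean dose is at most $2N$.

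A large enough cap on the number of attempts makes the protocol finite and, after clipping, changes its risk arbitrarily little. The error of the given protocol is thus at least $\delta(2N,1,1/2)\gtrsim N^{-\gamma_{\rm S}}$.

Finally, if $\sigma p\le1$ and $r>(2\sigma+1)p$, then $\gamma_{\rm S}=\gamma_{\rm H}=\sigma p/r$ and neither is critical. The last assertion follows from Theorem 2. ∎
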